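\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[left=3.15cm,right=3.15cm,top=2.9cm,bottom=2.9cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\dto}{\stackrel{\mathcal{L}}{\longrightarrow}}
\renewcommand{\labelenumi}{(\roman{enumi})}
\numberwithin{equation}{section}

\begin{document}

\title{{\Large\bf A Short Proof of the Limit Theorem for Multiple Solutions
    to the Behrens-Fisher Likelihood Equations}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract} \normalsize
  The likelihood equations for two normal populations with a common mean and
  unrestricted variances can have three real solutions. Drton (2007) found
  the large-sample limit of the probability of this event. The delicate case
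  is that of true parameters on the discriminant curve, where the limit is
  $1/2$ at non-singular points and $0$ at singular points. We give a short
  proof of this theorem that uses only the delta method and the expression
  $p^3-q^2$ for the discriminant of a cubic. We also derive Drton's
  finite-sample bound, and asymptotic uniqueness under the null hypothesis,
  from the inequality of arithmetic and geometric means.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In the Behrens-Fisher problem one observes samples of sizes $n$ and $m$ from
$N(\mu_X,\sigma_X^2)$ and $N(\mu_Y,\sigma_Y^2)$, with both variances unknown,
and tests
\[
H_0:\mu_X=\mu_Y \quad\text{vs.}\quad H_1:\mu_X\neq\mu_Y.
\]
Maximum likelihood estimation under $H_0$ leads to a cubic equation, which
may have three real roots \citep{sugiura}. For $n=m$, \citet{eaton} showed
that if $H_0$ is true, then the likelihood is unimodal outside an event of
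geometrically small probability. \citet{drton} allowed unequal sample sizes
and arbitrary true parameters, and \citet{buot} extended his result under
$H_0$ to multivariate populations. When the discriminant of the cubic has a
non-zero limit, the law of large numbers determines the limiting probability
of three solutions (Proposition~\ref{prop:regular}). When the limit is zero,
the answer is given by Theorem~6 of \citet{drton}. The purpose of this note
is to give a simpler proof of that theorem (Theorem~\ref{thm:main}).

The original proof is the only one we know. It studies the distance from an
estimator to a region of the plane that varies with the sample sizes. The
rescaled regions converge to a tangent cone, a lemma on converging sets gives
the limit law of the distance, and the cone is then identified. At singular
points the identification rests on the cusp shape of a curve of degree six,
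for which the reader is referred to a plot. Finally, the probability that the
distance is positive is passed to the limit. This last step needs more than
convergence in distribution, because the limit law has an atom at zero.

Our proof needs none of these steps. Up to a positive factor, the
discriminant is $p^3-q^2$. At a non-singular point its estimate is
asymptotically centered normal. At a singular point a short computation gives
$p=q=0$ and $\nabla q\neq 0$, so the estimated square, of order $n^{-1}$,
outweighs the estimated cube, of order $n^{-3/2}$. The same reasoning shows
that the assumed rate of convergence of $n/m$ is superfluous at singular
points (Proposition~\ref{prop:rate}). We also give elementary proofs of
Drton's results under $H_0$ (Proposition~\ref{prop:bound} and
Corollary~\ref{cor:null}).

The tools are familiar. The use of the discriminant and of the two ratios in
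(\ref{eq:ratios}) is taken from \citet{drton}. \citet{vorisek} applied the
delta method to a cubic discriminant in order to test for bimodality in the
stochastic cusp model. Passing to the quadratic term when a gradient vanishes
is standard in the theory of Wald tests; see \citet{drtonxiao} and the
references there.

\section{Reducing the likelihood equations}
\label{sec:equations}

We first write the cubic in a form in which the ratio of the variances
affects a single coefficient.

\subsection{A standardized cubic}

Assume that the two samples are independent and that $n,m\geq 2$. Write
$\bar X,\bar Y$ for the sample means and $\hat\sigma_X^2,\hat\sigma_Y^2$ for
the sample variances with divisors $n$ and $m$. The latter are almost surely
positive. Put
\begin{equation}
  \label{eq:ratios}
  r_n=\frac{n}{m},\qquad
  \hat\gamma=\frac{\hat\sigma_X}{\hat\sigma_Y},\qquad
  \hat\delta=\frac{\bar X-\bar Y}{\hat\sigma_Y}.
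\end{equation}
The likelihood equations for a common mean $\mu$ and variances $v_X,v_Y$ are
\[
v_X=(\mu-\bar X)^2+\hat\sigma_X^2,\qquad
v_Y=(\mu-\bar Y)^2+\hat\sigma_Y^2,\qquad
\frac{n(\mu-\bar X)}{v_X}+\frac{m(\mu-\bar Y)}{v_Y}=0.
\]
Let $K$ be the number of their real solutions. Eliminating $v_X$ and $v_Y$
shows that $K$ is the number of distinct real roots of
\begin{equation}
  \label{eq:original}
  (\mu-\bar Y)\big[(\mu-\bar X)^2+\hat\sigma_X^2\big]
  +r_n(\mu-\bar X)\big[(\mu-\bar Y)^2+\hat\sigma_Y^2\big].
\end{equation}

For $\gamma>0$, $\delta\in\mathbb{R}$ and $r>0$, define
\begin{equation}
  \label{eq:f}
  f(t)=\frac{t\,[(t-\delta)^2+\gamma^2]+r(t-\delta)(t^2+1)}{1+r}
  =t^3-3st^2+bt-c,
\end{equation}
where
\begin{equation}
  \label{eq:sbc}
  s=\frac{(2+r)\delta}{3(1+r)},\qquad
  b=\frac{\gamma^2+\delta^2+r}{1+r},\qquad
  c=\frac{r\delta}{1+r}.
\end{equation}
Note that $b$ is positive and is the only coefficient that involves $\gamma$.
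A hat on a function of $(\gamma,\delta,r)$ will indicate evaluation at
$(\hat\gamma,\hat\delta,r_n)$. The substitution $\mu=\bar Y+\hat\sigma_Y t$
turns (\ref{eq:original}) into $(1+r_n)\hat\sigma_Y^3\hat f(t)$, so $K$ counts
the distinct real roots of $\hat f$.

\subsection{The discriminant in reduced form}

Centering $f$ at $s$ gives $f(s+u)=u^3-3pu+2q$ with
\begin{equation}
  \label{eq:pq}
  p=s^2-\frac{b}{3},\qquad q=\frac{bs-c}{2}-s^3.
\end{equation}
Let $d=p^3-q^2$. By the classical formula for the discriminant, the complex
roots $t_1,t_2,t_3$ of $f$ satisfy $\prod_{i<j}(t_i-t_j)^2=108\,d$. This
product is positive if and only if the roots are real and distinct, and
negative if and only if two of them are not real. Thus
\begin{equation}
  \label{eq:sign}
  \hat d>0\ \Longrightarrow\ K=3,\qquad\qquad
  \hat d<0\ \Longrightarrow\ K=1.
\end{equation}
\citet{drton} states his results in terms of a polynomial $D_r$, defined so
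that (\ref{eq:original}) has discriminant
$\hat\sigma_Y^6D_{r_n}(\hat\gamma,\hat\delta)$. As (\ref{eq:original}) has
leading coefficient $1+r_n$ and roots $\bar Y+\hat\sigma_Y\hat t_i$, we have
\[
D_r(\gamma,\delta)=108(1+r)^4\,d .
\]
For fixed $r$, then, $D_r$ is a positive constant multiple of $d$.

\subsection{Finite-sample bound}

From now on $\gamma=\sigma_X/\sigma_Y$ and $\delta=(\mu_X-\mu_Y)/\sigma_Y$
denote the true values. The following bound is Proposition~1 of
\citet{drton}, who obtains the threshold $\kappa$ from the position of the
cusps on the curve $D_r=0$. It is not used in the proof of
Theorem~\ref{thm:main}.

\begin{proposition}
  \label{prop:bound}
  Let $\kappa(r)=\sqrt{27r(1+r)^2/(2+r)^3}$. If $K>1$, then
  $|\hat\delta|>\kappa(r_n)$. Moreover, if $H_0$ is true and $T$ is
  t-distributed with $m-1$ degrees of freedom, then
  \[
  P(K>1)<P\left(|T|>\kappa(r_n)\sqrt{\frac{(m-1)r_n}{\gamma^2+r_n}}\right).
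  \]
\end{proposition}
\begin{proof}
  If $K>1$, then the three roots of $\hat f$ are real and not all equal. This
  excludes $\hat\delta=0$, for which $\hat f(t)=t(t^2+\hat b)$. Changing the
  sign of the data if necessary, assume $\hat\delta>0$. By (\ref{eq:f}),
  $\hat f(t)<0$ for $t\leq0$, so the roots are positive. Their mean is
  $\hat s$ and their product is $\hat c$. The inequality of arithmetic and
  geometric means gives $\hat s^3>\hat c$, which by (\ref{eq:sbc}) is
  $\hat\delta^2>\kappa(r_n)^2$.

  Under $H_0$, the variable $\hat\delta\sqrt{(m-1)r_n/(\gamma^2+r_n)}$ has
  the law of $T$, and the bound follows. It is strict because the event
  $\{|\hat\delta|>\kappa(r_n),\ \hat p<0\}$, on which $K=1$, has positive
  probability (take $\hat\gamma$ large).
\end{proof}

\section{Large-sample results}
\label{sec:large}

All limits are taken along a sequence of sample sizes with
$\min(n,m)\to\infty$. For completeness we begin with Proposition~2 of
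\citet{drton} and his argument for it.

\begin{proposition}
  \label{prop:regular}
  Let $r_n\to r\in(0,\infty)$. Then $P(K=1)\to1$ if $D_r(\gamma,\delta)<0$,
  and $P(K=3)\to1$ if $D_r(\gamma,\delta)>0$.
\end{proposition}
\begin{proof}
  By the law of large numbers, $\hat d\to d$ in probability. Apply
  (\ref{eq:sign}).
\end{proof}

Proposition~\ref{prop:bound} yields Corollary~3 of \citet{drton} without any
condition on $n/m$.

\begin{corollary}
  \label{cor:null}
  If $H_0$ is true, then $P(K=1)\to1$.
\end{corollary}
\begin{proof}
  The function $\kappa$ is increasing, as are $r/(2+r)$ and $(1+r)/(2+r)$,
  and $\kappa(1)=2$. Labelling the samples so that $n\geq m$, we see that
  $K>1$ forces $|\bar X-\bar Y|>2\min(\hat\sigma_X,\hat\sigma_Y)$. In
  probability, the left side tends to zero and the right side to
  $2\min(\sigma_X,\sigma_Y)>0$.
\end{proof}

We come to the main case, $D_r(\gamma,\delta)=0$. Gradients are always taken
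in $(\gamma,\delta)$, with $r$ fixed.

\begin{definition}
  A point of the curve $V(D_r)=\{D_r=0\}$ is called singular if $\nabla D_r$
  vanishes there, and non-singular otherwise.
\end{definition}

We use the delta method in the following form
\citep[Theorem~3.1]{vandervaart}: if $a_n\to\infty$, if
$a_n(U_n-\theta)\dto U$, and if $\phi$ is differentiable at $\theta$, then
$a_n[\phi(U_n)-\phi(\theta)]\dto\phi'(\theta)U$. Here $\dto$ denotes
convergence in distribution.

\begin{theorem}[Drton]
  \label{thm:main}
  Let $r_n=r+o(1/\sqrt n)$ with $r\in(0,\infty)$, and let
  $(\gamma,\delta)\in V(D_r)$ with $\gamma>0$.
  \begin{enumerate}
  \item If $(\gamma,\delta)$ is non-singular, then $P(K=1)\to1/2$ and
    $P(K=3)\to1/2$.
  \item If $(\gamma,\delta)$ is singular, then $P(K=1)\to1$.
  \end{enumerate}
\end{theorem}
\begin{proof}
  The statistics $\hat\sigma_X$, $\hat\sigma_Y$ and $\bar X-\bar Y$ are
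  independent. Centered at their population values and scaled by $\sqrt n$,
  they have centered normal limits with the positive variances
  $\sigma_X^2/2$, $r\sigma_Y^2/2$ and $\sigma_X^2+r\sigma_Y^2$. The map
  $(x,y,z)\mapsto(x/y,z/y)$ has a derivative of rank two, so
  $\sqrt n(\hat\gamma-\gamma,\hat\delta-\delta)\dto Z$, a centered normal
  vector with positive definite covariance matrix. Since
  $\sqrt n(r_n-r)\to0$, every smooth function $h$ that vanishes at
  $(\gamma,\delta,r)$ satisfies
  \begin{equation}
    \label{eq:delta}
    \sqrt n\,\hat h\dto\nabla h\cdot Z.
  \end{equation}

  {\em Case (i):} Here $d=0$ and $\nabla d\neq0$. By (\ref{eq:delta}),
  $\sqrt n\,\hat d$ has a non-degenerate centered normal limit. Hence
  $P(\hat d<0)$ and $P(\hat d>0)$ both tend to $1/2$, and (\ref{eq:sign})
  gives the claim.

  {\em Case (ii):} As $\gamma$ enters (\ref{eq:pq}) only through $b$,
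  \[
  \frac{\partial q}{\partial\gamma}=\frac{\gamma s}{1+r},\qquad
  \frac{\partial d}{\partial\gamma}=-\frac{2\gamma}{1+r}\,(p^2+sq).
  \]
  At a singular point we therefore have $p^2=-sq$ as well as $q^2=p^3$. Thus
  $p^4=s^2q^2=s^2p^3$, that is,
  \[
  0=p^3(s^2-p)=p^3\,b/3.
  \]
  Since $b>0$, we get $p=q=0$. Then $s^2=b/3>0$, and so $\nabla q\neq0$.
  Applying (\ref{eq:delta}) to $p$ and to $q$, we obtain
  \[
  n\hat d=\frac{(\sqrt n\,\hat p)^3}{\sqrt n}-(\sqrt n\,\hat q)^2
  \dto-(\nabla q\cdot Z)^2.
  \]
  The limit is almost surely negative. Hence $P(\hat d<0)\to1$, and
  (\ref{eq:sign}) gives the claim.
\end{proof}

The proof does not require the location of the singular points, but it
supplies it. Because $p=q=0$ implies $d=0$ and $\nabla d=0$, the singular
points with $\gamma>0$ are exactly the solutions of $b=3s^2$ and $c=s^3$.
These are the two points
\[
\gamma=\sqrt{\frac{r(2r+1)^3}{(2+r)^3}},\qquad \delta=\pm\kappa(r)
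\]
listed by \citet{drton}. At these points a change of scale in the proof gives
a stronger result.

\begin{proposition}
  \label{prop:rate}
  Theorem~\ref{thm:main}(ii) remains true if $r_n=r+o(1/\sqrt n)$ is weakened
  to $r_n\to r$.
\end{proposition}
\begin{proof}
  Let $1/a_n=1/\sqrt n+|r_n-r|$. Every subsequence has a further subsequence
  along which $a_n/\sqrt n\to\alpha$ and $a_n(r_n-r)\to\beta$ with
  $\alpha+|\beta|=1$, so we may assume that these limits exist. By the delta
  method, $a_n\hat p$ is bounded in probability and
  \[
  a_n\hat q\dto W=\alpha\,\nabla q\cdot Z+\beta\,\frac{\partial q}{\partial r}.
  \]
  Hence $a_n^2\hat d\dto-W^2$, and it suffices to show that $W\neq0$ almost
  surely. This holds if $\alpha>0$, because $\nabla q\neq0$. If $\alpha=0$,
  then $W=\pm\partial q/\partial r$. Differentiate $2q=f(s)$, using
  (\ref{eq:f}) and the fact that $f(s)=f'(s)=0$ at the singular point, to get
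  \[
  \frac{\partial q}{\partial r}=\frac{(s-\delta)(s^2+1)}{2(1+r)}.
  \]
  This is non-zero, since $s-\delta=-s(1+2r)/(2+r)$ and $s\neq0$.
\end{proof}

We close with the example of equal sample sizes, for which
$p=(\delta^2-2\gamma^2-2)/12$ and $q=\delta(\gamma^2-1)/8$. Three solutions
occur exactly when
\[
27\,\hat\delta^2(\hat\gamma^2-1)^2<(\hat\delta^2-2\hat\gamma^2-2)^3.
\]
At the singular points $(\gamma,\delta)=(1,\pm2)$ the right side is of order
$n^{-3/2}$. Three solutions thus require $\hat\gamma-1$ to be of order at most
$n^{-3/4}$, whereas its fluctuations are of order $n^{-1/2}$.

\end{document}
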